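# Dichotomies for individual-based stability in hedonic games with ordinal preference extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hedonic games in which each player ranks the players and compares coalitions by an *ordinal extension* of this ranking. Such an extension is a complete and transitive rule that agrees with the ranking on pairs, uses only the relative order of the members, and never sees an improvement in the arrival of a new worst member. For strict rankings and every set of extensions satisfying an averaging axiom, we prove a dichotomy. If all the extensions judge two partners by the better one, or if all of them accept every coalition containing two friends, then an individually stable partition always exists and can be found in quadratic time. In every other case, deciding existence is NP-hard. We prove a second dichotomy for rules that look at one order statistic and nothing else: existence is guaranteed for the best and the second-best member, and is NP-hard to decide for all the others. Finally, for strict rankings, Nash stability is NP-hard under every ordinal extension that is not governed by the best member.

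## 1 Introduction

In a hedonic game, players form coalitions and each cares only about the members of his own [4, 8]. As there are exponentially many coalitions, it is common to ask a player only for a ranking of individuals and to extend that ranking to coalitions by a fixed rule. The choice of rule affects both whether stable outcomes exist and whether they can be found.

Aziz, Harrenstein, and Pyrga [2] studied this choice for rules based on the best or the worst member. Under $\mathcal B$-preferences, which compare best members and then favor the smaller coalition, an individually stable partition always exists. Under their other rules, deciding existence is NP-complete. They traced the difference to whether one unacceptable member spoils a coalition. Peters and Elkind [16] later showed that a milder aversion to unacceptable members suffices for hardness.

These are sufficient conditions, and they do not say where hardness begins. In particular, they leave open whether rules based on the best member are an isolated exception. We locate the boundary within an axiomatically defined class of rules, allowing different players to use different rules.

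| Member that is looked at | $q(s)$ | IS, size rule | IS, plain rule | NS |
|---|---|---|---|---|
| best† | $1$ | always | always | in P |
| second best | $\min(2,s)$ | always | always | NPC |
| $k$-th best, $k\ge3$† | $\min(k,s)$ | NPC | NPC | NPC |
| upper median | $\lceil s/2\rceil$ | always | NPC | NPC |
| lower median† | $\lfloor s/2\rfloor+1$ | NPC | NPC | NPC |
| $k$-th worst, $k\ge2$ | $\max(1,s-k+1)$ | always | NPC | NPC |
| worst† | $s$ | NPC | NPC | NPC |
| best, with size limit $c\ge3$ | $1$ if $s<c$, else $\infty$ | always | NPC | NPC |

*Table 1. Some cases of Theorems 7–9 for individual stability (IS) and Nash stability (NS). A player with $s$ partners looks at the $q(s)$-th best. The size rule breaks ties in favor of smaller coalitions, and the plain rule does not break them. The entries "always" hold even for rankings with ties. The other entries refer to strict rankings. Rows marked † follow from the results or arguments of [2, 16].*

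**Contributions.** Every ordinal extension is governed by a *rank function* $q$. A player with $s$ partners first looks at the $q(s)$-th best of them, and everything else only breaks ties (Lemma 1). Call an extension *optimistic* if $q(2)=1$, and *tolerant* if $q(s)\le2$ for all $s$.

Our main result, Theorem 7, concerns strict rankings and *averaging* extensions. Under these, a player objects to a newcomer who, as a sole partner, would be worse than his present company. Both $\mathcal B$-preferences and the worst-member $\mathcal W$-preferences are averaging.

> A set of averaging extensions guarantees an individually stable partition if and only if all of its members are optimistic or all of its members are tolerant. In these cases a stable partition can be found in time $O(n^2)$. In all other cases, deciding existence is NP-hard.

There are therefore exactly two maximal families with guaranteed existence, and $\mathcal B$-preferences lie in their intersection. The families require different algorithms, and mixing them leads to hardness. For the quantile rule $q(s)=\lceil\tau s\rceil$, with $0<\tau\le1$ and ties broken in favor of smaller coalitions, the transition is exactly at the median: existence is guaranteed for $\tau\le\frac12$ and NP-hard to decide for $\tau>\frac12$.

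Theorem 8 classifies the plain rules, which need not be averaging. Theorem 9 classifies Nash stability for all ordinal extensions under strict rankings.

## 2 Related work

$\mathcal B$- and $\mathcal W$-preferences are due to Cechlárová and Romero-Medina [6]. Hajduková [14] proposed median preferences and asked about individual-based stability. Aziz [1] treated marriage and roommate games. Preference extensions in general are surveyed in [3].

The closest result is Theorem 2 of Peters and Elkind [16]. In our notation, it gives hardness of Nash and individual stability when $q(2)\ge2$ and $q(7)\ge3$. It also applies to many cardinal models, and it needs only three friends per player. It does not apply to any optimistic or tolerant extension. Our Theorem 2 extends this kind of reduction and, like [2, 16], uses odd cycles. Our existence theorems show that, for individual stability, neither condition on $q$ can simply be dropped.

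Several other ideas have earlier sources. Lemma 1 is a version, for sets of varying size, of the positional dictatorship theorems of Gevers [11] and Roberts [17]. Our averaging axiom is a one-sided form of an axiom of Fishburn [9]. Theorem 4 uses Tan's stable partitions [18]. Roommate techniques were applied to $\mathcal W$-preferences in [5], and stable partitions have been used to obtain pairwise stability by changing capacities or seating plans [12, 13]. Theorems 5 and 6 combine the removal procedure of [2] with the guarantee levels of Demange [7], which were developed for games on trees (see also [15]). We impose no graph restriction. The divisibility obstruction behind Theorem 3 appears, for a single cycle, in a non-existence example of Igarashi and Elkind [15].

## 3 Preliminaries

**Hedonic games.** Let $N$ be a set of $n$ players. Each player $i$ has a complete and transitive preference relation over the coalitions containing him. In a partition $\pi$, his coalition is $\pi(i)$. A coalition is *acceptable* to $i$ if he weakly prefers it to $\{i\}$. A partition is *individually rational* (IR) if every player's coalition is acceptable to him.

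Each player $i$ also ranks $N$, with his own position standing for being alone. We represent the ranking by scores $v_i:N\to\mathbb Q$, where higher is better and $v_i(i)=0$. The ranking is *strict* if $v_i$ is injective. Player $j$ is a *friend* of $i$ if $v_i(j)>0$. In a strict ranking, the best friend is the player's *favorite*.

**Classes of hedonic games.** An *ordinal extension* is a complete and transitive relation $\succsim$ on the non-empty finite subsets of $\mathbb Q$ such that:

- **(E1)** $\{x\}\succ\{y\}$ whenever $x>y$;
- **(E2)** $X\succsim Y$ if and only if $f(X)\succsim f(Y)$, for every strictly increasing $f:X\cup Y\to\mathbb Q$;
- **(E3)** $X\succsim X\cup\{x\}$ whenever $x<\min X$.

It is *averaging* if, for $x\notin X$, the relation $X\succ\{x\}$ implies $X\succ X\cup\{x\}$.

A player $i$ with a strict ranking uses an extension by identifying a coalition $S\ne\{i\}$ with the set $v_i(S\setminus\{i\})$, and identifying $\{i\}$ with $\{0\}$. By (E2), the choice of scores does not matter. For a set $\mathcal E$ of extensions, an *$\mathcal E$-game* is one in which each player uses some member of $\mathcal E$.

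A *rank function* is a non-decreasing function $q$ on the positive integers with $q(1)=1$ and $q(s)\in\{1,\dots,s\}\cup\{\infty\}$. Let $r_q(X)$ be the $q(|X|)$-th largest element of $X$, or $-\infty$ if $q(|X|)=\infty$. Infinite values express limits on coalition size.

**Lemma 1.** *Every ordinal extension has a unique rank function $q$ such that $r_q(X)>r_q(Y)$ implies $X\succ Y$.*

*Proof.* A set $X$ of size $s$ divides $\mathbb Q\setminus X$ into $s+1$ intervals. By (E2), the comparison of $X$ with $\{t\}$, for $t\notin X$, depends only on $s$ and on the position of the interval containing $t$. The comparison is strict, since otherwise two points of one interval would be indifferent, contrary to (E1).

Repeated use of (E3) gives $\{\max X\}\succsim X$, so the points of the top interval beat $X$. By transitivity, if an interval beats $X$, then so do all higher intervals. Put $q(s)=\infty$ if all intervals beat $X$. Otherwise, let $q(s)$ be the number that do. This choice is forced, and $q(1)=1$. For $t\notin X$, we now have $\{t\}\succ X$ if $t>r_q(X)$, and $X\succ\{t\}$ if $t<r_q(X)$.

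If $r_q(X)>r_q(Y)$, choose $t\notin X\cup Y$ between these values. Then $X\succ\{t\}\succ Y$. Finally, for $x<\min X$, (E3) now gives $r_q(X\cup\{x\})\le r_q(X)$. Hence $q(s+1)\ge q(s)$. ∎

An extension is *optimistic* if $q(2)=1$, and *pessimistic* otherwise. Thus optimism means that $\{a,c\}\succ\{b\}$ for $a>b>c$. An extension is *tolerant* if $q(s)\le2$ for all $s$. We call $q\equiv1$ the *best* rank function and $q(s)=\min(2,s)$ the *second-best* rank function. The latter is the only one that is both pessimistic and tolerant.

If player $i$ has rank function $q_i$, his *level* $\rho_i(S)$ in a coalition $S\ne\{i\}$ is the $q_i(|S|-1)$-th largest of his partners' scores. The level is $-\infty$ if this rank is infinite, and $\rho_i(\{i\})=0$. For strict rankings, Lemma 1 gives a fact that we use throughout:

$$S\neq\{i\}\text{ is acceptable to }i\iff S\text{ contains at least }q_i(|S|-1)\text{ friends of }i.$$

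Each rank function defines two particular extensions. The *plain rule* compares levels only. The *size rule* compares levels and, at equal levels, prefers the smaller coalition. Both also apply to rankings with ties, with scores counted with multiplicity. Adding a member whose score is at most the current level cannot raise the level, so size rules are averaging. $\mathcal B$-preferences are the size rule for $q\equiv1$, and $\mathcal W$-preferences are the plain rule for $q(s)=s$.

We call a game *selective* if either

- all rankings are strict and all players use averaging extensions, or
- rankings are arbitrary and all players use size rules.

**Stability concepts.** Let $T\in\pi\cup\{\emptyset\}$ with $i\notin T$. Player $i$ *gains* by joining $T$ if he strictly prefers $T\cup\{i\}$ to $\pi(i)$. A member of $T$ *welcomes* $i$ if he weakly prefers $T\cup\{i\}$ to $T$. The partition is *Nash stable* (NS) if nobody gains by joining any such $T$. It is *individually stable* (IS) if nobody gains by joining a $T$ whose members all welcome him. NS implies IS, and IS implies IR.

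**Example 1.** Arrange five players in a cycle. Each has two friends, his successor and his predecessor, in this order. Under $\mathcal W$-preferences there is no IS partition [2]. Under the second-best rules, the grand coalition is NS. Under the size rule for the upper median, $\{\{1,2\},\{3,4,5\}\}$ is IS. Under the corresponding plain rule this partition is not IS, because player 5 is welcome in $\{1,2\}$.

**Lemma 2.** *Let $\pi$ be IR, let $T\in\pi\cup\{\emptyset\}$, and let $i\notin T$.*

1. *With strict rankings, $i$ gains by joining $T$ if and only if his level rises.*
2. *In a selective game, if $i$ gains by joining $T$, then his level rises, or it stays the same and $|T|+1<|\pi(i)|$.*
3. *In a selective game, if $j\in T$ welcomes $i$, then $v_j(i)>\rho_j(T)$.*

*Proof.* With strict rankings, the old level is finite, and the new level is either $-\infty$ or the score of a different player. So the two levels differ, and Lemma 1 gives (1). Statement (2) follows from (1) and the definition of size rules.

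Statement (3) is immediate for $T=\{j\}$. Let $|T|\ge2$ and suppose that $v_j(i)\le\rho_j(T)$. Under a size rule, the arrival of $i$ increases the size without raising the level, so $j$ objects. With strict rankings, the inequality is strict. Then $j$ prefers $T$ to $\{i,j\}$ by Lemma 1, and he objects by the averaging axiom. ∎

**Observation 1.** *With strict rankings, the set of NS partitions depends only on the rankings and the rank functions. Moreover, a partition that is IS under the plain rules is IS under all extensions with the same rank functions.*

Indeed, acceptability and gains are the same for all these extensions, and nobody welcomes a newcomer who lowers his level.

Each reduction below uses at most two fixed extensions. Whenever coalitions can be compared in polynomial time, the existence problems are in NP, so NP-hardness becomes NP-completeness. In the reductions we list only a player's friends. All remaining players are ranked below the player himself in an arbitrary strict order.

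## 4 Games with pessimistic players: Nash & individual stability

We begin with the simplest reduction. Both proofs in this section reduce from 3-SAT with exactly three literals per clause [10].

**Theorem 1.** *For every pessimistic ordinal extension, deciding whether an NS partition exists is NP-hard, even for strict rankings.*

*Proof.* For each variable take a path with positions $0,\dots,4$. For each clause take a path with positions $0,\dots,8$. The vertices are the players, and neighbors on a path are mutual friends. Players at positions divisible by four are *ports*. A player at an odd position prefers his non-port neighbor to his port neighbor. Other players order their neighbors arbitrarily.

The two ports of a variable path represent its two literals. The three ports of a clause path correspond to the three literals of the clause. Each clause port has the corresponding literal player as one further friend, ranked below his path neighbors. This friendship is not returned.

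In an IR coalition of size at least three, everyone needs two friends. If the coalition meets a variable path, its first member on that path has at most one. Otherwise, its first member on some clause path has at most one. So the IR partitions are exactly the matchings along the paths.

Suppose that $\pi$ is NS. A player at a position congruent to $2$ modulo $4$ is somebody's favorite, so he is not alone. Even positions outnumber odd ones, so every path has a port who is alone. We can therefore choose an assignment under which every matched literal is true. In each clause some port is alone, and his literal player must be matched, since the port would otherwise join him. Thus the formula is satisfied.

Conversely, take a satisfying assignment. Leave the false literal players alone. In each clause, leave alone one port whose literal is true. Match all other players along their paths. No pair contains two friends of a third player, so nobody gains by joining a pair. Every path neighbor of a lone port is matched to his favorite. Every clause port of a false literal is matched to a path neighbor, whom he prefers to the literal player. So nobody gains by joining a lone player, and the partition is NS. ∎

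For individual stability, hardness requires two ingredients, which may come from different players.

**Theorem 2.** *Let $\alpha$ be a pessimistic ordinal extension and $\beta$ an ordinal extension that is not tolerant, possibly with $\alpha=\beta$. Deciding whether an $\{\alpha,\beta\}$-game has an IS partition is NP-hard, even for strict rankings and mutual friendship.*

*Proof.* Fix $M\ge3$ with $q_\beta(M)\ge3$. We construct a graph $G$ whose edges are the friendships. A *segment* is a path with $2M$ edges whose inner vertices have no other neighbors. The midpoints of the segments use $\beta$, and all other players use $\alpha$.

- For each variable take a segment $y_0,\dots,y_{2M}$, whose ends represent its two literals. The favorite of $y_h$ is $y_{h+1}$ for $h\le M$, and $y_{h-1}$ for $h>M$.
- For each clause take a path $P$ consisting of a segment from $a_1$ to $a_2$ and a segment from $a_2$ to $a_3$. Take also a cycle $Z$ consisting of segments from $b_1$ to $b_2$, from $b_2$ to $b_3$, and from $b_3$ to $b_4$, and of the edge $b_4b_1$. On both $P$ and $Z$, each player ranks his successor first and his predecessor next, omitting one that does not exist.
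- If the clause has literals $\ell_1,\ell_2,\ell_3$, add the edges $a_h\ell_h$ and $a_hb_h$ for $h=1,2,3$. Player $a_h$ ranks $\ell_h$ after his neighbors on $P$, and then $b_h$. Players $\ell_h$ and $b_h$ rank their new friends after those listed above.

We first show that no coalition $S$ with $|S|\ge3$ is acceptable to all its members. In such a coalition, every player would have a friend, and every $\alpha$-player would have two. A component of $G[S]$ would therefore either contain a cycle or be a tree with at least two leaves, all of them midpoints. The edges outside the segments form a forest, so every cycle traverses a whole segment. Distinct midpoints are at distance at least $2M$. In both cases, $S$ contains a midpoint and $|S|>M$. That midpoint needs at least three friends but has only two.

The IR partitions are thus the matchings of $G$. A gainful and welcomed move from an IR partition creates a coalition acceptable to all its members. Hence a matching is IS exactly when no player prefers an unmatched neighbor to his present situation. In particular, every player who is somebody's favorite must be matched.

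Suppose that the formula is satisfiable. In each variable segment, leave the false literal unmatched and match the rest. In each clause choose a true literal $\ell_h$, match $a_h$ with $b_h$, and match $P-a_h$ and $Z-b_h$ perfectly. Only false literals are unmatched. Their segment neighbors are matched to their favorites. Their other neighbors are matched along the paths $P$, which they prefer. The matching is IS.

Conversely, take an IS matching and fix a clause. Number the positions of $P$ from $0$ to $4M$. The $2M$ players at odd positions are favorites, so they are matched to players at even positions. Hence at most one of $a_1,a_2,a_3$ is matched outside $P$. All $6M+1$ players of $Z$ are favorites, so by parity some $b_h$ is matched to $a_h$. This $a_h$ prefers $\ell_h$, so $\ell_h$ is matched.

It also follows that no literal player is matched outside his variable segment. Each such segment has an odd number of players, and all its inner players are favorites. So one of its two literals is unmatched. An assignment that makes every matched literal true therefore exists, and it satisfies the formula. ∎

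This proof uses only comparisons between coalitions of size at most two and the stated conditions on acceptability. It therefore also covers the B-hedonic games of [2]. These are not given by an ordinal extension in our sense, because they treat unacceptable members separately.

## 5 Games with optimistic players: Nash & individual stability

An optimistic player with $q\not\equiv1$ looks at his best partner up to some coalition size $c\ge3$. He accepts strangers in coalitions of at most this size, so players from different gadgets can combine. The next reduction controls these combinations by counting all players modulo $c$.

**Theorem 3.** *Let $\succsim$ be an optimistic ordinal extension with $q\not\equiv1$, and let $c\ge3$ be the least integer with $q(c)\ge2$.*

1. *Deciding whether an NS partition exists is NP-hard, even for strict rankings.*
2. *The same holds for IS if $X\cup\{x\}\succsim X$ whenever $|X|\le c-2$. In particular, it holds for the plain rule.*

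*Proof.* We reduce from 3-DIMENSIONAL MATCHING [10]. An instance consists of disjoint sets $A,B,D$ of size $m$ and a set of triples in $A\times B\times D$. The question is whether there are $m$ disjoint triples. By adding disjoint triples on new elements, we may assume that $m$ is a positive multiple of $c$.

*Players.* For each $e\in A\cup B\cup D\cup\{0\}$ there is a *couple* $\{p_e,p'_e\}$, whose members are each other's only friend. All other players lie on directed cycles, called *rings*. The successor and predecessor of $u$ are $u^+$ and $u^-$. Rings are divided into consecutive *blocks*, and a block may have a player $p_e$ as its *anchor*.

- Each triple $(a,b,d)$ has a ring with three blocks, of sizes $1,1,c-2$ in this order. Their anchors are $p_a,p_b,p_d$.
- If $c>3$, there is a *padding ring*. For each $e\in A\cup B$, it contains a *padding block* of size $c-3$ with anchor $p_e$, followed by an unanchored block of size $c$. If $c=3$, we regard the padding blocks as empty.
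- There is a ring of *guards*, consisting of $3m+1$ unanchored blocks of size $c$.

The length of every ring is a multiple of $c$. As there are $3m+1$ couples, $n\equiv2\pmod c$.

For a guard $u$, let $L_u$ list all $p_e$ with $e\ne0$, in any order. For other ring players, let $L_u$ be empty. The friends of a ring player $u$, from best to worst, are

$$
\begin{array}{ll}
u^+,\ p_0,\ L_u,\ u^- & \text{if $u$ is not last in his block},\\
u^+,\ p_e,\ p_0,\ u^- & \text{if $u$ is last in a block with anchor $p_e$},\\
u^+,\ L_u,\ u^- & \text{if $u$ is last in an unanchored block}.
\end{array}
$$

*From disjoint triples to an NS partition.* Given $m$ disjoint triples, form the following coalitions:

- the couple $\{p_0,p'_0\}$;
- each unanchored block;
- the ring of each unused triple;
- for each element $e$, its couple together with the block anchored at $p_e$ in the chosen triple covering $e$ and, if $e\in A\cup B$, the padding block of $e$.

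All these coalitions except the first have size $c$, and everybody is with a friend. Nobody gains by joining the first, since each ring player who lists $p_0$ is with someone better. To gain by joining another coalition, a player needs two members in it who are above his present level, because $q(c)\ge2$. Only the last player of a guard block has more than one player above his level at all. These players are his successor and the $p_e$ with $e\ne0$, and no two of them share a coalition. The partition is NS.

*From an IS partition to disjoint triples.* Assume the hypothesis of (2), so that coalitions of sizes $2,\dots,c-1$ welcome everybody. Let $\pi$ be IS. Call a coalition *large* if it has more than $c$ members.

(i) *Each couple is together, in a coalition that is not large.* If its members were separated, both would be alone by IR, and one would join the other. A large coalition requires two friends, and they have only one each.

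(ii) *Every large coalition is a union of rings, and each member $u$ has level $v_u(u^-)$.* By (i), the only friends of $u$ that can be present are $u^+$ and $u^-$, and he needs both.

(iii) *Every other coalition containing a ring player has size exactly $c$.* Suppose that such a coalition $T$ is smaller. Every ring has at least $c$ players, so some $u\in T$ has $u^-\notin T$. Player $u^-$ gains by joining his favorite $u$. He is welcome if $|T|\ge2$. He is also welcome if $T=\{u\}$, since he is a friend of $u$.

(iv) *For $e\ne0$, the coalition $\pi(p_e)$ has size $c$.* The coalitions containing couples hold at most $(3m+1)(c-2)$ ring players in total. So some coalition $S$ contains a guard and no couple. Some guard $g\in S$ has level $v_g(g^-)$. If $S$ is large, this follows from (ii). Otherwise, take $g\in S$ with $g^+\notin S$. This guard ranks every $p_e$ with $e\ne0$ above his level. If $|\pi(p_e)|<c$, he would gain by joining and would be welcome.

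(v) *The couple $\{p_0,p'_0\}$ is a coalition of $\pi$.* By (i)–(iv), every coalition other than $\pi(p_0)$ has size divisible by $c$. Thus $|\pi(p_0)|\equiv2\pmod c$, while $2\le|\pi(p_0)|\le c$.

By (v), everybody is welcome to join $p_0$. So every ring player who lists $p_0$ must have a level above the score of $p_0$. By (ii), he is not in a large coalition. Moreover, he is with his successor, unless he is last in an anchored block and is with its anchor.

It follows that no block is split and that each unanchored block is a coalition by itself. Each non-empty padding block is then separated from its successor, so it is with its anchor.

For $e\in A\cup B$, the coalition $\pi(p_e)$ therefore consists of the couple, the padding block, and exactly one further player $u_e$. Since couples and blocks are not split, $u_e$ forms a block of size one. His successor is not in $\pi(p_e)$, so his anchor must be $p_e$. Thus $u_e$ belongs to the ring of a triple containing $e$.

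For each $a\in A$, select the triple $(a,b,d)$ whose ring contains $u_a$. The third block of this ring is separated from its successor $u_a$. It is therefore with $p_d$, and together with the couple it fills $\pi(p_d)$. The second block is then separated from its successor too, so it is with $p_b$ and equals $\{u_b\}$. Hence no $b$ or $d$ occurs in two selected triples, and the $m$ selected triples are disjoint.

As NS implies IS, the two directions prove (2). They also prove (1) for the plain rule. Observation 1 transfers (1) to every extension with the same rank function. ∎

## 6 Optimistic games and tolerant games: existence of individual stability

In a selective game, Lemma 2 ties every deviation to a pair of players. Call thresholds $t_i\ge0$, for $i\in N$, *unblocked on a pair* $\{i,j\}$ if
$$v_i(j)\le t_i\quad\text{or}\quad v_j(i)\le t_j.$$
We construct thresholds that are unblocked on the relevant pairs, together with a partition in which every player reaches his threshold.

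For optimistic players we use the following theorem of Tan [18]. Let every vertex of a graph strictly rank its neighbors, and rank itself last. Then one can find in time $O(n^2)$ a permutation $\sigma$ of the vertices such that:

- if $\sigma(i)\ne i$, then $\sigma(i)$ is a neighbor of $i$, and $i$ weakly prefers $\sigma(i)$ to $\sigma^{-1}(i)$;
- there is no edge $ij$ for which $i$ prefers $j$ to $\sigma^{-1}(i)$ and $j$ prefers $i$ to $\sigma^{-1}(j)$.

**Theorem 4.** *Every selective game in which all players are optimistic has an IS partition into coalitions of size at most three. It can be computed from the rankings alone in time $O(n^2)$.*

*Proof.* Apply Tan's theorem to the graph of mutual friendships, breaking ties arbitrarily. Put $t_i=v_i(\sigma^{-1}(i))$. Fixed points have threshold zero, and all other players have positive thresholds. Two players who each exceed the other's threshold would be mutual friends and would violate the second property of $\sigma$. So the thresholds are unblocked on every pair.

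Divide each even cycle of $\sigma$ into consecutive pairs. Then process the odd cycles of length at least three, one at a time.

- Suppose that some member $i$ has a mutual friend $j$ who is an unassigned fixed point and satisfies $v_i(j)\ge t_i$. Form $\{i,j\}$ and divide the rest of the cycle into consecutive pairs.
- Otherwise, form one coalition of three consecutive players and divide the rest into consecutive pairs.

The remaining fixed points stay alone. Call the resulting partition $\pi$. The construction takes time $O(n^2)$.

A player on a cycle gives both of his cycle neighbors a score at least equal to his threshold. By optimism, his level in a pair or a triple is the score of his best partner. Hence $\rho_i(\pi(i))\ge t_i$ for all $i$, and everybody who is not alone has a positive level. In particular, $\pi$ is IR.

Suppose that $i$ gains by joining $T\in\pi$ and is welcome. Let $j\in T$ be a player whose score determines the new level of $i$. By Lemma 2,
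$$v_j(i)>\rho_j(T)\ge t_j\qquad\text{and}\qquad v_i(j)\ge\rho_i(\pi(i))\ge t_i.$$
Since the thresholds are unblocked, the second chain consists of equalities. Lemma 2 then gives $|T|+1<|\pi(i)|\le3$. So $\pi(i)$ is a triple, and $j$ is a fixed point who was never assigned. But $v_i(j)=t_i>0$ and $v_j(i)>0$, so no triple would have been formed from the cycle of $i$. This is a contradiction. ∎

A tolerant player may reject a triple in which he has only one friend, so this construction does not apply to him. We use instead the fact that two good partners protect him in a coalition of any size.

**Theorem 5.** *Every selective game in which all players are tolerant has an IS partition with at most one coalition of size greater than two. It can be computed from the rankings alone in time $O(n^2)$.*

*Proof.* Start with $R=N$ and $t_i=0$ for all $i$. Each player $i$ may *hold* another player $h(i)$, and initially he holds nobody. The *options* of $i\in R$ are the players $j\in R\setminus\{i\}$ with $v_i(j)>t_i$.

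While some $i\in R$ has fewer than two options, do the following.

1. Remove $i$ from $R$.
2. If $i$ had an option $j$, call $j$ his *parent*. If, in addition, $v_j(i)>t_j$, set $t_j=v_j(i)$ and $h(j)=i$.

Thresholds never decrease, and a player's threshold is fixed once he is removed. Each removal changes at most one threshold, so the numbers of options can be updated in time $O(n)$.

If the final set $R$ is non-empty, make it a coalition. Process the other players in reverse order of removal. A player $i$ who is still unassigned is paired with $h(i)$ if he holds someone, and stays alone otherwise. Player $h(i)$ is available, because he was removed before $i$ and can be held only by his parent. Call the resulting partition $\pi$.

Each member of $R$ has two options, so by tolerance his level exceeds his threshold. In a pair $\{i,h(i)\}$, player $i$ has level $t_i>0$, and the level of $h(i)$ exceeds his own threshold. A lone player has threshold zero. Thus $\pi$ is IR and everybody reaches his threshold.

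The final thresholds are unblocked on every pair not contained in $R$. To see this, let $i$ be the member of the pair who was removed first, and let $j$ be the other. If $v_i(j)>t_i$, then $j$ was the parent of $i$, and step 2 ensured that $t_j\ge v_j(i)$.

Suppose that $i$ gains by joining $T\in\pi$ and is welcome. Let $j\in T$ determine his new level. Lemma 2 gives $v_j(i)>t_j$. If $i\in R$, then $v_i(j)\ge\rho_i(R)>t_i$. If $i\notin R$, then $|\pi(i)|\le2\le|T|+1$, so his level must rise, and again $v_i(j)>t_i$. The two players are in different coalitions, so they are not both in $R$. This contradicts the previous paragraph. ∎

Under plain rules, a player may welcome someone below his level. Theorem 3 shows that this can destroy existence, even for tolerant players. Two rank functions are unaffected.

**Theorem 6.** *If every player uses the plain rule for the best or the second-best rank function, then an IS partition exists and can be computed in time $O(n^2)$. Rankings may contain ties.*

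*Proof.* Put $k_i=1$ if $i$ uses the best rank function, and $k_i=2$ otherwise. Run the procedure of Theorem 5 with three changes:

- the options of $i$ are the players $j\in R\setminus\{i\}$ with $v_i(j)\ge t_i$;
- player $i$ is removed when he has fewer than $k_i$ options;
- step 2 updates $t_j$ and $h(j)$ whenever $v_j(i)\ge t_j$.

As before, everybody reaches his threshold, so the resulting partition $\pi$ is IR. Only players with $k_i=2$ have parents. The removal rule also gives the following fact.

$(*)$ If $|T|\ge2$, $i\notin T$, and all members of $T$ were still in $R$ when $i$ was removed, then $\rho_i(T\cup\{i\})<t_i$.

Suppose that $i$ gains by joining $T\in\pi$ and is welcome. His new level exceeds $t_i$. A non-empty final set $R$ has at least two members, so $(*)$ excludes $T=R$.

Suppose that $T=\{j,h\}$ with $h=h(j)$. Since $k_h=2$ and $h$ welcomes $i$, we have $v_h(i)\ge v_h(j)\ge t_h$. But $j$ was the only option of $h$ at his removal. So $i$ was removed before $h$, and hence before $j$. This contradicts $(*)$.

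Finally, suppose that $T=\{j\}$. Then $j$ holds nobody, $v_j(i)\ge0=t_j$, and $v_i(j)>t_i$. If $j$ was removed while $i$ was still in $R$, then $i$ was his parent, which forces $t_i\ge v_i(j)$. Otherwise, $i$ was removed first and $j$ was his parent, in which case $j$ would hold someone. Both cases are impossible. ∎

## 7 The dichotomies

The preceding results match exactly.

**Theorem 7.** *Let $\mathcal E$ be a non-empty set of averaging ordinal extensions, and consider $\mathcal E$-games with strict rankings.*

1. *If all members of $\mathcal E$ are optimistic, or all are tolerant, then an IS partition always exists and can be computed in time $O(n^2)$.*
2. *Otherwise, an IS partition need not exist, and deciding whether one does is NP-hard.*

*If $\mathcal E$ consists of size rules, the same classification holds for rankings with ties.*

*Proof.* Theorems 4 and 5 give (1), also for size rules with ties. In case (2), $\mathcal E$ contains a pessimistic extension and an extension that is not tolerant, so Theorem 2 applies. Unsatisfiable formulas yield games with no IS partition. ∎

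**Theorem 8.** *Let $\mathcal E$ be a non-empty set of plain rules. If each has the best or the second-best rank function, then every $\mathcal E$-game has an IS partition, computable in time $O(n^2)$, even with ties. Otherwise, deciding existence is NP-hard, even for strict rankings.*

*Proof.* The first statement is Theorem 6. Any other rank function is either pessimistic and not tolerant, or optimistic with $q\not\equiv1$. Theorems 2 and 3 cover these two cases. ∎

**Theorem 9.** *Let $\mathcal E$ be any non-empty set of ordinal extensions. For $\mathcal E$-games with strict rankings, the existence of an NS partition can be decided in polynomial time if every member of $\mathcal E$ has the best rank function. Otherwise, it is NP-hard.*

*Proof.* Hardness follows from Theorems 1 and 3. For the positive part, the argument of [2] applies. A player without friends must be alone. If he is somebody's favorite, then no NS partition exists. If no such player is a favorite, put all players who have friends into one coalition. Each of them is then with his favorite, and the partition is NS by Lemma 2. ∎

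For a single extension, the averaging assumption can be removed unless $q(3)=1$ and $q\not\equiv1$. In particular, the next result covers every ordinal extension based on either median.

**Corollary 1.** *Let $\succsim$ be an ordinal extension with $q\equiv1$ or $q(3)\ge2$, and let rankings be strict. An IS partition always exists if $q$ is the best or the second-best rank function, or if $\succsim$ is optimistic and $\{a\}\succ\{a,b\}$ for $a>b$. Otherwise, deciding existence is NP-hard.*

*Proof.* Theorem 6 and Observation 1 handle the best and the second-best rank function. Theorem 2 handles the other pessimistic extensions. In the remaining case, $q(2)=1$ and $q(3)\ge2$. By (E2) and (E3), either $\{a\}\sim\{a,b\}$ for all $a>b$, or $\{a\}\succ\{a,b\}$ for all $a>b$.

In the first case, pairs welcome everybody, so Theorem 3 applies with $c=3$. In the second case, the conclusion of Lemma 2(3) holds for $|T|\le2$. It also holds for $|T|=3$, since a newcomer below the best partner lowers the level. The conclusion of Lemma 2(2) holds because rankings are strict. The proof of Theorem 4 uses selectivity in no other way, so it yields an IS partition. ∎

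## 8 Conclusions

For averaging ordinal extensions and strict rankings, individual stability is hard exactly when two kinds of aversion are both available. Some extension must reject a triple with only one friend, and some extension must reject a coalition with two friends. If either kind is missing, a stable partition always exists, and the rankings alone suffice to find it. Among plain rules, only the best and the second-best member guarantee existence. For Nash stability with strict rankings, only the best member avoids hardness.

One part of the ordinal class remains unclassified for individual stability, even when all players use the same extension. It consists of extensions with $q(3)=1$ and $q\not\equiv1$ that welcome more newcomers than an averaging rule but fewer than the plain rule. We have also not classified arbitrary mixtures of averaging and non-averaging extensions. Finally, Lemma 1 applies equally to group deviations, and it would be interesting to know whether the core admits a similar classification.
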